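\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,tikz}
\theoremstyle{remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Up}{\Upsilon}
\newcommand{\tv}[1]{\left\|#1\right\|_{TV}}

\begin{document}

\title{Secure Cascade Channel Synthesis with Nested Keys and at Most One Pairwise Key per Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An i.i.d.\ sequence enters the first node of a cascade. The other nodes must produce outputs that imitate a given memoryless channel, while the messages reveal nothing about the input or the outputs. Satpathy and Cuff found the optimal rates when all nodes hold the same key. We solve the problem for a wider class of key distributions. Each receiver holds a prefix, of its own rate, of a key known to the source. It may also hold one pairwise key of unrestricted length, shared either with the source or with a neighbor. For finite alphabets, any number of nodes and every such pattern of keys, we give a single-letter rate region. The region is attained with messages that are exactly independent of the input and outputs. Outside it, the total variation error tends to one exponentially fast. Both the cascade theorem and the relay theorem of Satpathy and Cuff are special cases. We also prove that their inner bound for a cascade with a hidden first link is tight.
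\end{abstract}

\section{Introduction}

In channel synthesis \cite{DCS}, also called strong coordination \cite{coord}, separated nodes turn an i.i.d.\ input into outputs whose joint law with the input is close in total variation to a prescribed i.i.d.\ law. They spend two resources, communication and shared randomness. For two nodes, the tradeoff between these is due to Cuff \cite{DCS} and Bennett et al.\ \cite{reverse}.

Much less is known for networks. Bloch and Kliewer \cite{BK} and Vellambi, Kliewer and Bloch \cite{VKB} gave bounds for the cascade that meet in special cases. Satpathy and Cuff \cite{SC} obtained a complete answer under the added requirement that the messages be nearly independent of the input and outputs. With input $X$, outputs $Y_1,Y_2$, link rates $R_1,R_2$ and a key of rate $R_0$ held by all nodes, their region is
\begin{equation}
R_1\ge I(X;U_1),\qquad R_2\ge I(X;U_2),\qquad R_0\ge I(X,Y_1,Y_2;U_1),\label{old}
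\end{equation}
where $U_2$ is a function of $U_1$, $X-U_1-Y_1$ and $(X,Y_1,U_1)-U_2-Y_2$. They extended this to cascades of any length.

That theorem needs one key to reach every node. Its authors point out that locally shared keys are more realistic, and they solve one such case \cite[Theorem 4]{SC}. It has three nodes, a middle node with no output, an unlimited key on each hop and no global key. Neither result describes what happens when global and local keys are both present, or when the nodes hold unequal amounts of key.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex,box/.style={draw,minimum width=1.1cm,minimum height=7mm}]
\foreach \a in {0,...,4} \node[box] (n\a) at (2.6*\a,0) {$\a$};
\foreach \a/\b in {0/1,1/2,2/3,3/4}{
\draw[->,double] (n\a)--node[above]{$M_{\b}$}(n\b);
\draw[->] (n\b)--++(0,-1) node[below]{$Y_{\b}^n$};}
\draw[<-] (n0)--++(0,-1) node[below]{$X^n$};
\draw[dashed] (n1.north) to[bend left=35] node[above]{$L_2$} (n2.north);
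\draw[dashed] (n0.north) to[bend left=30] node[above]{$L_4$} (n4.north);
\end{tikzpicture}
\caption{One of the key patterns covered by Theorem \ref{main}. Node 0 holds the main key and node $i$ holds its first $\lfloor n\kappa_i\rfloor$ bits. Dashed arcs are pairwise keys. An eavesdropper reads every message.}\label{fig}
\end{figure}

We determine the rate region for cascades like the one in Fig.~\ref{fig}. The receivers hold nested parts of a main key at arbitrary rates. Each receiver may also hold one unlimited pairwise key, shared with the source or with a neighbor. The conclusion is stronger than that of \cite{SC} even for a single key, since secrecy is perfect and the converse is exponentially strong. In section II-E we evaluate the region for two examples. In one of them, both schemes of \cite{SC} are strictly suboptimal. In section III we close the gap in \cite[Theorem 2]{SC}, and we show that limiting the rate of a key between neighbors brings back the cascade problem without secrecy.

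Randomness shared by subsets of nodes has mostly been studied in one-hop networks without secrecy. Kurri, Prabhakaran and Sarwate \cite{KPS} consider a coordinator that broadcasts to processors with which it shares separate random strings. Managoli and Prabhakaran \cite{MP} give the coordinator an input and derive bounds for two receivers. Cao et al.\ \cite{CRBT} simulate broadcast channels using a separate link and unlimited shared randomness for each receiver. Our rates for nodes paired with the source are related to the total correlation expressions of \cite{KPS,CRBT}.

The proofs use several known tools. Achievability combines the superposition structure of \cite{SC} with the binning method of Yassaee, Aref and Gohari \cite{OSRB} and with one-time pads. The auxiliary variables in the converse contain the past of some sequences and the future of others, so that the identity of Csisz\'ar and K\"orner \cite{CK} applies. For the strong converse we change measure in the manner of Tyagi and Watanabe \cite{TW}. We also reveal a sparse random set of coordinates, an idea found in \cite{Mont} and related to wringing \cite{Ahl}. An exponential strong converse for Wyner's common information was proved earlier by Yu and Tan \cite{YT}.

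\section{Main Result}

\subsection{Notation}

All alphabets are finite and logarithms have base two. We write $[m]=\{1,\dots,m\}$ and $[a]^+=\max\{a,0\}$, and $h$ is the binary entropy function. A Markov chain is written $A-B-C$, and $\tv{P-Q}=\frac12\sum|P-Q|$. The $t$th letter of a sequence $Y_j^n$ is $Y_{j,t}$. The letters before it are $Y_j^{t-1}$ and the letters after it are $Y_{j,t+1}^n$.

The target is a distribution $Q$ of $S=(X,Y_1,\dots,Y_m)$, and $q$ is the size of the alphabet of $S$. For $G\subseteq[m]$, put $Y_G=(Y_j)_{j\in G}$, and let $S_{-G}$ be $S$ with $Y_G$ removed.

\subsection{Problem-Specific Definitions}

Node 0, the \emph{source}, observes $X^n\sim Q_X^n$. Nodes $1,\dots,m$ are the \emph{receivers}. Node $i-1$ sends node $i$ a message $M_i$ that takes at most $2^{nR_i}$ values.

The \emph{main key} has rates $\kappa_1\ge\dots\ge\kappa_m\ge0$. It is a string $K_1$ of $\lfloor n\kappa_1\rfloor$ fair bits held by the source. Node $i$ holds its prefix $K_i$ of length $\lfloor n\kappa_i\rfloor$.

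\begin{definition}
A \emph{key pattern} is a pair of sets $\cP\subseteq[m]$ and $\cH\subseteq\{2,\dots,m\}$. For $j\in\cP$, nodes $0$ and $j$ share a pairwise key $L_j$. For $j\in\cH$, nodes $j-1$ and $j$ share a pairwise key $L_j$, called a \emph{hop key}. No receiver may hold two pairwise keys. That is, $j\in\cH$ implies $j\notin\cP$ and $j-1\notin\cP\cup\cH$.
\end{definition}

Each $L_j$ is a finite string of fair bits whose length the code may choose freely. The input, the main key and the pairwise keys are mutually independent. The pattern is fixed from now on.

\begin{definition}
A \emph{code} of length $n$ consists of one independently randomized map per node. The source maps $X^n$ and its keys to $M_1$. Node $i$ maps $M_i$ and its keys to $(Y_i^n,M_{i+1})$, where $M_{m+1}$ is a constant. Let $P$ be the induced distribution and $M=(M_1,\dots,M_m)$. The \emph{error} of the code is
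\begin{equation}
\epsilon=\tv{P_{S^nM}-P_M\,Q^n}.\label{err}
\end{equation}
The code is \emph{perfectly secret} if $M$ and $S^n$ are independent under $P$.
\end{definition}

\begin{definition}
A tuple $(R_i,\kappa_i)_{i\in[m]}$ is \emph{achievable} if there are codes with these rates whose error tends to zero as $n\to\infty$. The closure of the set of achievable tuples is $\cC$.
\end{definition}

\subsection{Main Result}

Split $[m]\setminus\cP$ into \emph{groups}. Each $j\in\cH$ gives the group $\{j-1,j\}$, and every remaining node forms a group by itself. Let $\cD$ be the set of distributions of $(S,U_1,\dots,U_m)$ such that $S\sim Q$, each $U_{i+1}$ is a function of $U_i$, the variable $U_i$ takes at most $(q+2m+1)^{m-i+1}$ values, and
\begin{equation}
Y_G-U_{\min G}-(U_1,S_{-G})\qquad\text{for every group }G.\label{markov}
\end{equation}
Take $U_{m+1}$ to be a constant and put
\[
Z_i=\big(X,(Y_j)_{j\in\cP,\,j\ge i}\big),\qquad
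W_j=\begin{cases}(U_j,Z_{j+1}),&j\in\cP,\\ U_{j-1},&j\in\cH.\end{cases}
\]
The rates are expressed through
\begin{equation}
b_j=I(Z_{j+1};U_j|U_{j+1}),\qquad d_j=I(W_j;Y_j|U_j),\qquad
c_i=\sum_{j=i}^m b_j+\sum_{j\in\cP,\,j\ge i}d_j ,
\end{equation}
with $c_{m+1}=0$. Let $\cR$ be the set of tuples for which some distribution in $\cD$ satisfies
\begin{align}
R_i&\ge c_i, & \kappa_i&\ge I(S;U_i) &&\text{for }i\in[m]\setminus\cH,\label{reg1}\\
R_i&\ge c_i+d_i, & R_i+\kappa_i&\ge c_{i+1}+d_i+I(S;U_i) &&\text{for }i\in\cH.\label{reg2}
\end{align}

\begin{theorem}\label{main}
For every $m$, every $Q$ on finite alphabets and every key pattern as in Definition 1,
\[
\cC=\cR .
\]
More precisely:
\begin{enumerate}
\item[(a)] If all coordinates of a tuple in $\cR$ are increased by any $\gamma>0$, the resulting tuple is achievable with perfectly secret codes.
\item[(b)] For every tuple outside $\cR$ there is $\zeta>0$ such that every code with these rates, of any length $n$, has $\epsilon\ge1-2^{-n\zeta}$.
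\end{enumerate}
\end{theorem}

Part (a) is proved in section IV and part (b) in section V. The set $\cR$ is closed because $\cD$ is compact, so the two parts give $\cC=\cR$. By Lemma \ref{card}, dropping the cardinality bounds does not enlarge $\cR$.

\subsection{Remarks}

The variable $U_i$ is a description known to nodes $0,\dots,i$. The source serves the receivers from last to first, and it chooses the outputs of the nodes in $\cP$ itself. Once chosen, such an output acts as extra input for the nodes upstream, which explains $Z_i$. Layer $j$ costs rate $b_j$, and conveying an output with the help of a pairwise key costs $d_j$. The sum bound in \eqref{reg2} appears because a hop key lets node $i-1$ hand over bits of the main key that node $i$ lacks.

The sum defining $c_i$ telescopes. For $j\notin\cP$ we have $b_j=H(Z_{j+1}|U_{j+1})-H(Z_j|U_j)$. For $j\in\cP$, the same difference equals $b_j+d_j-H(Y_j|U_j)$. Hence
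\begin{equation}
c_i=H(X)+\sum_{j\in\cP,\,j\ge i}H(Y_j|U_j)-H(Z_i|U_i).\label{tele}
\end{equation}

With no pairwise keys, the region is $R_i\ge I(X;U_i)$ and $\kappa_i\ge I(S;U_i)$. Setting every $\kappa_i=R_0$ gives \eqref{old} and its extension to long cascades.

For $m=2$, the theorem gives two further regions. With a hop key between the receivers, $X-U_1-(Y_1,Y_2)$ and
\begin{equation}
\begin{aligned}
R_1&\ge I(X;U_1),&\kappa_1&\ge I(S;U_1),\\
R_2&\ge I(X;U_2)+I(U_1;Y_2|U_2),\qquad&R_2+\kappa_2&\ge I(S;U_2)+I(U_1;Y_2|U_2).
\end{aligned}\label{hop}
\end{equation}
With a key between the source and the last node, $(X,Y_2)-U_1-Y_1$ and
\begin{equation}
\begin{aligned}
R_1&\ge I(X;U_2,Y_2)+I(X,Y_2;U_1|U_2),\qquad&\kappa_1&\ge I(S;U_1),\\
R_2&\ge I(X;U_2,Y_2),&\kappa_2&\ge I(S;U_2).
\end{aligned}
\end{equation}
In \eqref{hop}, let $Y_1$ be constant, $\kappa_1\ge H(S)$ and $\kappa_2=0$. A constant $U_2$ is then optimal, and we recover the relay region $R_1\ge I(X;U_1)$, $R_2\ge I(U_1;Y_2)$ of \cite[Theorem 4]{SC}.

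The converse allows pairwise keys of any length. The codes of part (a) use at most $n(H(Y_j)+R_j+\gamma)$ bits of $L_j$.

\subsection{Erasure and Agreement Examples}

\emph{Erasure through a relay.} Let $m=2$ and $\cH=\{2\}$, and let $Y_1$ be constant. Let $X$ be a fair bit, and let $Y_2$ equal $X$ with probability $p\in(0,1/2)$ and be erased otherwise. Put $\phi(r)=h(p)-r\,h(p/r)$. The region is the union over $r\in[p,1]$ of
\begin{equation}
R_1\ge r,\qquad \kappa_1\ge r+\phi(r),\qquad R_2\ge p,\qquad R_2+\kappa_2\ge p+\phi(r).\label{eras}
\end{equation}
To attain these values, split the channel into two erasure channels as in \cite{DCS}. The first, from $X$ to $U_1$, passes the bit with probability $r$. The second passes it with probability $p/r$. Let $U_2$ indicate whether $U_1$ is erased.

Conversely, take any distribution in $\cD$. Let $r$ be the total probability of the values of $U_1$ under which $Y_2$ can be unerased, so $r\ge p$. Since $X-U_1-Y_2$, each such value determines $X$. Thus $H(X|U_1)\le1-r$, and concavity gives $H(Y_2|U_1)\le r\,h(p/r)$. The first two bounds in \eqref{eras} follow. The right sides in the second line of \eqref{hop} are at least $I(X;Y_2)=p$ and $I(U_1;Y_2)\ge p+\phi(r)$, respectively.

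Now let $\kappa_1=\kappa_2=h(p)$, the least feasible value of $\kappa_1$. This forces $r=2p$, and the optimal link rates are $(R_1,R_2)=(2p,p)$. The superposition scheme of \cite{SC} corresponds to $U_2=U_1$ and needs $R_2\ge2p$. Their hop-by-hop scheme corresponds to a constant $U_2$ and needs $R_2\ge h(p)-p>p$. The optimal scheme gains by letting the last node read the erasure pattern from the main key.

\emph{Agreement on one action.} Let $\cP=[m]$ and $Y_1=\dots=Y_m=Y$, with $Q_{XY}$ arbitrary. The region is
\begin{equation}
R_i\ge I(X;Y)+\sum_{j>i}\,[H(Y)-\kappa_j]^+,\qquad i\in[m].
\end{equation}
Indeed, \eqref{tele} becomes $c_i=I(X;Y,U_i)+\sum_{j>i}H(Y|U_j)$, and the key constraint gives $H(Y|U_j)\ge H(Y)-\kappa_j$. Equality is attained by nested erasures in which $U_j$ reveals $Y$ with probability $\min\{1,\kappa_j/H(Y)\}$. Each bit of key missing at node $j$ therefore costs one bit on each of links $1,\dots,j-1$.

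\section{Variations on the Secure Cascade}

Proofs for this section appear in the appendix.

\subsection{A Hidden First Link}

Suppose the eavesdropper cannot read $M_1$, so that $M'=(M_2,\dots,M_m)$ replaces $M$ in Definition 2. For three nodes and one key, \cite[Theorem 2]{SC} gives inner and outer bounds whose sum-rate constraints differ by $I(X;U_2)$.

\begin{theorem}\label{hidden}
Assume that link 1 is hidden and that node 1 holds no pairwise key. Then Theorem \ref{main} holds with the constraint $\kappa_1\ge I(S;U_1)$ replaced by
\[
R_1+\kappa_1\ge c_2+I(S;U_1).
\]
\end{theorem}

For $m=2$, no pairwise keys and $\kappa_1=\kappa_2=R_0$, the region is
\[
R_1\ge I(X;U_1),\quad R_2\ge I(X;U_2),\quad R_0\ge I(S;U_2),\quad R_1+R_0\ge I(S;U_1)+I(X;U_2).
\]
This is the inner bound of \cite[Theorem 2]{SC}, which is therefore tight for every target.

\subsection{A Hop Key of Limited Rate}

One would like to limit the rates of the pairwise keys as well. For hop keys, this includes the problem without secrecy \cite{BK,VKB} at zero common randomness, for which we know of no general single-letter solution.

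\begin{proposition}\label{red}
Let $m=2$, $\cH=\{2\}$ and $\kappa_2=0$. Limit $L_2$ to rate $\rho$ and leave the link rates unconstrained. Up to closure, the achievable pairs $(\kappa_1,\rho)$ are exactly the achievable pairs of link rates for the three-node cascade with no secrecy and no shared randomness.
\end{proposition}

\section{Achievability Proof of Theorem 1}

\subsection{Random Binning}

Total variation does not increase under marginalization. It is unchanged when both distributions are extended by the same conditional distribution. Besides these facts, we need the following lemma. Part (a) is the one-source case of \cite[Theorem 1]{OSRB}, and part (b) is the random binning form of the Slepian--Wolf theorem \cite{SW}.

\begin{lemma}\label{bin}
Let $(A^n,B^n)$ be i.i.d.\ and let $\delta>0$. Give each sequence $a^n$ an independent uniform label of $\ell$ bits.
\begin{enumerate}
\item[(a)] If $\ell\le n[H(A|B)-\delta]^+$, then the label of $A^n$ is \emph{nearly uniform given} $B^n$. That is, the distance between their joint law and the product of the uniform law with $P_{B^n}$ tends to zero in expectation.
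\item[(b)] If $\ell\ge n(H(A|B)+\delta)-1$, then $A^n$ can be decoded from its label and $B^n$ with expected error probability tending to zero.
\end{enumerate}
\end{lemma}

\subsection{Construction of Idealized Distribution}

Fix a tuple in $\cR$, a distribution in $\cD$ that satisfies \eqref{reg1}--\eqref{reg2} for it, and $\gamma>0$. Put $\delta=\gamma/(5m)$. Let $(S^n,U_1^n,\dots,U_m^n)$ be i.i.d.\ with this distribution.

Give $U_j^n$ three independent random labels $F_j,J_j,C_j$. For $j\in\cP\cup\cH$, give $Y_j^n$ two more, $N_j$ and $E_j$. Their lengths in bits are
\begin{align*}
|F_j|&=\lfloor n[H(U_j|U_{j+1},S)-\delta]^+\rfloor,\\
|F_j|+|J_j|&=\lfloor n[H(U_j|U_{j+1},Z_{j+1})-\delta]^+\rfloor,&|C_j|&=\lceil n(b_j+2\delta)\rceil,\\
|N_j|&=\lfloor n[H(Y_j|W_j)-\delta]^+\rfloor,&|E_j|&=\lceil n(d_j+2\delta)\rceil.
\end{align*}
By Lemma \ref{bin}, we can fix the labelings so that the resulting law $\Up$ has all of the following properties as $n\to\infty$.
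\begin{enumerate}
\item[(i)] $F_j$ is nearly uniform given $(U_{j+1}^n,S^n)$.
\item[(ii)] $(F_j,J_j)$ is nearly uniform given $(U_{j+1}^n,Z_{j+1}^n)$.
\item[(iii)] $N_j$ is nearly uniform given $W_j^n$.
\item[(iv)] $U_j^n$ is decodable from $(U_{j+1}^n,F_j,J_j,C_j)$. For $j\in\cP\cup\cH$, the sequence $Y_j^n$ is decodable from $(U_j^n,N_j,E_j)$.
\end{enumerate}

Write $F,J,N$ for the collections of these labels. Since $U_{j+1}^n$ determines $F_{j+1},\dots,F_m$, property (i) and the triangle inequality show that
\begin{equation}
F\text{ is nearly uniform given }S^n.\label{Fu}
\end{equation}
Next, list the labels in the order $(F_m,J_m),N_m,\dots,(F_1,J_1),N_1$, keeping $N_j$ only for $j\in\cP$. For each entry, the conditioning variable in (ii) or (iii) determines $X^n$ and all earlier entries. Therefore
\begin{equation}
(F,J,N_\cP)\text{ is nearly uniform given }X^n.\label{Ju}
\end{equation}

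By \eqref{markov}, the single-letter distribution factors as $P_{Z_1U_1}\prod_GP_{Y_G|U_{\min G}}$. It follows that
\begin{equation}
\Up=\Up_{X^nFJN_\cP}\,\Up_{U_1^nY_\cP^n|X^nFJN_\cP}
\prod_{\text{groups }\{i\}}\Up_{Y_i^n|U_i^n}
\prod_{i\in\cH}\Up_{N_i|U_{i-1}^n}\,\Up_{Y_{i-1}^nY_i^n|U_{i-1}^nN_i}.\label{fact}
\end{equation}
Conditional distributions given events of probability zero are defined arbitrarily.

\subsection{Construction of the Code}

We use the rates $R_i+\gamma$ and $\kappa_i+\gamma$, and take $n$ large. For now, $F$ is an extra uniform string known to all nodes. It will be fixed at the end.

\emph{Keys.} Each $L_j$ supplies $N_j$ and a one-time pad. From the start of the main key, cut consecutive pieces
\[
J_m,\ \Pi_m,\ J_{m-1},\ \Pi_{m-1},\ \dots,\ J_1,\ \Pi_1,
\]
where $\Pi_j$ is a pad of length $|C_j|$. We have $|J_j|\le n(I(S;U_j|U_{j+1})-b_j)+1$. So, apart from at most $2mn\delta+2m$ bits, the pieces up to $\Pi_i$ occupy at most $nI(S;U_i)$ bits, and those up to $J_i$ occupy at most $n(I(S;U_i)-b_i)$ bits.

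By \eqref{reg1}, a node $i\notin\cH$ holds all pieces of index $j\ge i$. In particular the key is long enough, since $1\notin\cH$. A node $i\in\cH$ holds all pieces of index $j>i$, because node $i+1$, if it exists, is outside $\cH$ and holds no more of the main key. Node $i$ lacks at most $n[I(S;U_i)-b_i-\kappa_i]^+$ bits of $J_i$, and node $i-1$ has them.

\emph{Source.} Node 0 draws $(U_1^n,Y_\cP^n)$ from the second factor of \eqref{fact}. It computes the labels $C_j$ for all $j$, and $E_j$ for $j\in\cP$. \emph{Packet} $j$ consists of $C_j\oplus\Pi_j$ and, if $j\in\cP$, also of $E_j$ masked by the pad from $L_j$.

\emph{Messages.} For $i\notin\cH$, the message $M_i$ consists of packets $i,\dots,m$. For $i\in\cH$, it consists of packets $i+1,\dots,m$ and one more string, which node $i-1$ masks with the pad from $L_i$. That string contains $C_i$, $E_i$ and the bits of $J_i$ that node $i$ lacks.

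\emph{Receivers.} Node $i$ now has $(F_j,J_j,C_j)$ for all $j\ge i$, and it decodes $U_m^n,\dots,U_i^n$ in that order. Its last step depends on its type.
\begin{itemize}
\item If $\{i\}$ is a group, it draws its output from $\Up_{Y_i^n|U_i^n}$.
\item If $i+1\in\cH$, it draws a pair from $\Up_{Y_i^nY_{i+1}^n|U_i^nN_{i+1}}$. It outputs the first sequence and computes $E_{i+1}$ from the second.
\item If $i\in\cP\cup\cH$, it decodes its output from $(U_i^n,N_i,E_i)$.
\end{itemize}

Apart from at most $4mn\delta+2m$ bits, the length of $M_i$ is at most $nc_i$ for $i\notin\cH$. For $i\in\cH$ the corresponding bound is
\[
n\big(c_{i+1}+b_i+d_i+[I(S;U_i)-b_i-\kappa_i]^+\big).
\]
Both are at most $nR_i$ by \eqref{reg1}--\eqref{reg2}, so the link constraints are met.

\subsection{Total Variation Analysis}

First consider a system in which each decoder is replaced by the true sequence it is meant to recover. Its law $\hat P$ on $(F,J,N,U_1^n,S^n)$ is obtained from \eqref{fact} in two steps. Replace the factors $\Up_{N_i|U_{i-1}^n}$ by uniform laws, one at a time. Then replace the first factor by the product of $Q_X^n$ and a uniform law. By (iii) and \eqref{Ju}, $\tv{\hat P-\Up}\to0$.

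Consider the event that some decoder fails when given $F,J,N$, the labels $C_j,E_j$ of the true sequences, and the true side information. It has vanishing probability under $\Up$ by (iv), and hence under $\hat P$. The actual code and the modified system can be coupled to agree outside this event. With \eqref{Fu}, this shows that the actual code satisfies
\[
\E_F\tv{P_{S^n|F}-Q^n}\to0.
\]
Fix a value of $F$ that does at least as well as the average.

It remains to check secrecy. Every node that uses a masked string holds its pad and removes it exactly. Thus $S^n$ and all the unmasked strings are functions of $X^n$, $J$, $N$ and the private randomness of the nodes. The pads are uniform and independent of these variables, and each pad masks a single string. Hence the masked strings are jointly uniform and independent of $S^n$. The messages contain nothing else. So the code is perfectly secret, and $\epsilon=\tv{P_{S^n}-Q^n}\to0$. This proves part (a).

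\section{Converse Proof of Theorem 1}

Fix a tuple for which the conclusion of part (b) fails. Then for each $\eta\in(0,1)$ there is a code with these rates, of some length $n$, such that
\[
\Delta:=\log\frac1{1-\epsilon}\le\eta^2n .
\]
We show that the tuple lies in $\cR$. Put $\beta=h(\eta)+\eta\log q$. We write $a\gtrsim b$, or $b\lesssim a$, if $a\ge b-\nu n(\eta^2+\beta)$ for a constant $\nu$ that depends only on $m$. Let $T$ be uniform on $[n]$ and independent of everything else.

\subsection{Change of Measure}

Let $P$ be the joint law of $S^n$, the messages and the keys. Define
\begin{equation}
\tilde P=\frac{P}{1-\epsilon}\,\min\Big\{1,\frac{P_MQ^n}{P_{S^nM}}\Big\}.\label{tilt}
\end{equation}
By \eqref{err}, this is a probability distribution. \emph{All information quantities in this section are computed under $\tilde P$.}

\begin{lemma}\label{com}
A conditional mutual information that vanishes under $P$ is at most $\Delta$ under $\tilde P$. Moreover, each of
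\[
I(S^n;M),\qquad nH(S_T)-H(S^n),\qquad nH(X_T)-H(X^n),\qquad nD(\tilde P_{S_T}\|Q)
\]
is at most $\Delta$.
\end{lemma}

\begin{proof}
Since $\tilde P\le2^\Delta P$, we have $D(\tilde P\|P)\le\Delta$. If $A-B-C$ under $P$, then $D(\tilde P_{ABC}\|P_BP_{A|B}P_{C|B})\le\Delta$. This divergence is $I(A;C|B)$ plus three nonnegative divergences, which proves the first claim.

Also $\tilde P_{S^nM}\le2^\Delta P_MQ^n$, so
\[
\Delta\ge D(\tilde P_{S^nM}\|P_MQ^n)=I(S^n;M)+D(\tilde P_M\|P_M)+\big(nH(S_T)-H(S^n)\big)+nD(\tilde P_{S_T}\|Q).
\]
All four terms are nonnegative. The bound for $X^n$ follows in the same way from $D(\tilde P_{X^n}\|Q_X^n)\le\Delta$.
\end{proof}

We may therefore use any conditional independence of $P$ at a cost of $\Delta$. The number of such uses below depends only on $m$.

\subsection{Entropy Bounds}

Let $K_{m+1}$ be a constant. For $1\le i\le m+1$, define
\begin{gather*}
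B_i=(K_i,M_i),\qquad A_i=\big(K_i,(M_j)_{j\ge i,\,j\notin\cH}\big),\qquad V_i=(Y_j)_{j\in\cH,\,j\ge i},\\
\Omega_i=\big(X^n,(L_j)_{j\in\cP,\,j\ge i}\big),\qquad \Sigma_i=(Y_j^n,M_{j+1})_{i\le j\le m}.
\end{gather*}
Thus $A_{i+1}$ is a function of $A_i$, and $\Sigma_i$ is everything produced by nodes $i,\dots,m$. The law $P$ has the following properties.
\begin{enumerate}
\item[(P1)] The input and the keys are mutually independent. Given its incoming message and its keys, what a receiver produces is independent of the input, all keys, and everything produced upstream.
\item[(P2)] For $i\in\cH$, the key $L_i$ is independent of $(\Omega_{i+1},B_{i-1})$, since no node before $i-1$ holds it. With (P1), this gives $\Omega_k-B_{\min G}-M_k$ for every group $G$, where $k=\max G+1$.
\item[(P3)] For $k\notin\cH$, the variable $\Sigma_k$ is independent of $(K_1,M_1,\dots,M_k,Y_1^n,\dots,Y_{k-1}^n)$ given $(B_k,\Omega_k)$. Indeed, besides $(B_k,\Omega_k)$, nodes $k,\dots,m$ use only private randomness and hop keys that no earlier node holds.
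\item[(P4)] For each group, $Y_G^n-A_{\min G}-(A_1,S_{-G}^n)$. Consequently $P_{S^n|A_1}=P_{Z_1^n|A_1}\prod_GP_{Y_G^n|A_{\min G}}$.
\end{enumerate}
To see (P4), sum the joint law over the hop keys and the messages $M_j$ with $j\in\cH$. Then $y_G^n$ occurs only in the factor $P_{Y_G^nM_{\max G+1}|B_{\min G}}$, whose other arguments are part of $A_{\min G}$.

We will bound the rates in terms of
\begin{gather*}
\Gamma_i=H(X^n)+\sum_{j\in\cP,\,j\ge i}H(Y_j^n|A_j)-H(Z_i^n|A_i),\\
\Lambda_i=I(A_1;V_i^n|A_i),\qquad \Psi_i=I(\Omega_i;B_i).
\end{gather*}
The first of these is the block version of \eqref{tele}.

\begin{lemma}\label{block}
For $i\in[m]$,
\begin{align}
n\kappa_i&\gtrsim I(S^n;A_i),\label{bk}\\
nR_i&\gtrsim\Psi_i\gtrsim\Gamma_i\quad\text{and}\quad\Lambda_i\lesssim0&&\text{if }i\notin\cH,\label{b1}\\
nR_i&\gtrsim\Gamma_i+\Lambda_i&&\text{if }i\in\cH.\label{b2}
\end{align}
\end{lemma}

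\begin{proof}
Since $I(S^n;M_i,\dots,M_m)\le\Delta$,
\[
n\kappa_i\ge I(S^n;K_i|M_i,\dots,M_m)\gtrsim I(S^n;K_i,M_i,\dots,M_m)\ge I(S^n;A_i).
\]
This is \eqref{bk}.

The link bounds rest on one inequality. Let $k\notin\cH$, and let $\alpha$ be a function of the upstream variables listed in (P3). Then
\begin{equation}
I(\Omega_k;\alpha,B_k)=\Psi_k+I(\Omega_k;\alpha|B_k)\gtrsim\Psi_k+I(\Omega_k,\Sigma_k;\alpha|B_k)\ge\Psi_k+I(Z_k^n;\alpha|A_k).\label{step}
\end{equation}
The middle step uses (P3). The last step holds because $(B_k,\Omega_k,\Sigma_k)$ determines $(A_k,Z_k^n)$, and $A_k$ contains $B_k$.

Let $i\notin\cH$. Every group that meets $\{i,\dots,m\}$ lies inside it, so $\Lambda_i\lesssim0$ by (P4). By (P1), $nR_i\ge I(\Omega_i;M_i|K_i)\gtrsim\Psi_i$. We prove $\Psi_i\gtrsim\Gamma_i$ by downward induction from $\Psi_{m+1}=\Gamma_{m+1}=0$. Let $k$ be the first index after $i$ that is outside $\cH$, so that $A_i$ is equivalent to $(B_i,A_k)$.

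If $i\in\cP$, then $k=i+1$ and $\Omega_i=(\Omega_k,L_i)$. By (P1) and \eqref{step},
\begin{align*}
\Psi_i&\ge I(\Omega_k;B_i|L_i)\gtrsim I(\Omega_k;B_i,L_i)\gtrsim I(\Omega_k;B_i,Y_i^n,B_k)\\
&\gtrsim\Psi_k+I(Z_k^n;A_i,Y_i^n|A_k)=\Psi_k+\Gamma_i-\Gamma_k.
\end{align*}
If $i\notin\cP$, then $i$ is the first node of a group, $\Omega_i=\Omega_k$ and $Z_i=Z_k$. By (P2) and \eqref{step},
\[
\Psi_i\gtrsim I(\Omega_k;B_i,B_k)\gtrsim\Psi_k+I(Z_k^n;A_i|A_k)=\Psi_k+\Gamma_i-\Gamma_k.
\]
This proves \eqref{b1}.

Now let $i\in\cH$ and $k=i+1$. Then $k\notin\cH$, and $A_i$ is equivalent to $(K_i,A_k)$. Using (P2) and then (P1),
\begin{align*}
nR_i&\ge I(\Omega_k,B_{i-1};M_i|K_i,L_i)\\
&\gtrsim I(\Omega_k,B_{i-1};M_i,L_i|K_i)\\
&\gtrsim I(\Omega_k,B_{i-1};M_k,Y_i^n|K_i)\\
&\ge I(\Omega_k;M_k|K_i)+I(\Omega_k,B_{i-1};Y_i^n|K_i,M_k).
\end{align*}
For the first term, (P1), \eqref{step} and $\Psi_k\gtrsim\Gamma_k$ give
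\[
I(\Omega_k;M_k|K_i)\gtrsim I(\Omega_k;K_i,B_k)\gtrsim\Gamma_k+I(Z_k^n;A_i|A_k)=\Gamma_i.
\]
For the second term, (P3) gives
\[
I(\Omega_k,B_{i-1};Y_i^n|K_i,M_k)\gtrsim I(\Omega_k,B_{i-1},\Sigma_k;Y_i^n|K_i,M_k)\ge I(A_{i-1};Y_i^n|A_i,V_k^n).
\]
Finally, since $V_i=(Y_i,V_k)$,
\[
\Lambda_i=I(A_1;V_k^n|A_i)+I(A_{i-1};Y_i^n|A_i,V_k^n)+I(A_1;Y_i^n|A_{i-1},V_k^n).
\]
The first and last terms vanish under $P$ by (P4). This proves \eqref{b2}.
\end{proof}

\subsection{Approximate Rate Region}

Form a random set $\Theta\subseteq[n]$ by including each index with probability $\eta$, independently of the other indices and of everything else. Let $O_t=S_t$ for $t\in\Theta$, and let $O_t$ be an erasure symbol otherwise. Then $H(O^n)\le n\beta$. Define
\begin{equation}
U_{i,t}=\big(A_i,\ Z_i^{t-1},\ V_{i,t+1}^n,\ O_{t+1}^n\big),\qquad U_i=(T,U_{i,T}),\qquad S=S_T ,\label{aux}
\end{equation}
for $i\in[m]$. Each $U_{i+1}$ is a function of $U_i$. From here on, $c_i$ and $d_i$ refer to these variables.

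The outputs play three different roles in \eqref{aux}. Those in $\cP$ enter through their past, along with the input. Those in $\cH$ enter through their future. The output of the first node of a group enters only through the sparse sample $O$. Including all of its future would spoil \eqref{s3} below, while the sample is enough to control the Markov chains.

\begin{lemma}\label{single}
Let $\lambda_i=I(U_1;V_i|U_i)$. For $i\in[m]$,
\begin{align}
\Gamma_i+\Lambda_i&\gtrsim n(c_i+\lambda_i),\label{sl1}\\
I(S^n;A_i)+\Lambda_i&\gtrsim n\big(I(S;U_i)+\lambda_i\big).\label{sl2}
\end{align}
Moreover, $\mu:=\sum_GI(Y_G;U_1,S_{-G}|U_{\min G})\le m\eta$.
\end{lemma}

\begin{proof}
We first establish four estimates:
\begin{align}
H(Y_j^n|A_j)&\ge nH(Y_j|U_j)\qquad\text{for }j\in\cP,\label{s1}\\
H(V_i^n|A_i)-H(Z_i^n|A_i)&\gtrsim n\big(H(V_i|U_i)-H(Z_i|U_i)\big),\label{s2}\\
H(V_i^n|A_1)&\lesssim nH(V_i|U_1),\label{s3}\\
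H(S^n|A_i,V_i^n)&\lesssim nH(S|U_i,V_i).\label{s4}
\end{align}
Estimate \eqref{s1} holds because $U_{j,t}$ contains $(A_j,Y_j^{t-1})$.

For \eqref{s2}, sum the differences $H(Z_i^{t-1},V_{i,t}^n,O_t^n|A_i)-H(Z_i^t,V_{i,t+1}^n,O_{t+1}^n|A_i)$ over $t$. This gives the Csisz\'ar--K\"orner identity
\[
H(V_i^n,O^n|A_i)-H(Z_i^n|A_i)=\sum_{t=1}^n\big(H(V_{i,t},O_t|U_{i,t})-H(Z_{i,t}|U_{i,t})\big).
\]
Deleting $O^n$ lowers the left side by at most $n\beta$, and deleting $O_t$ can only lower the right side.

For \eqref{s3}, note that distinct members of $\cH$ lie in distinct groups. By (P4) and $H(O^n)\le n\beta$,
\[
H(V_i^n|A_1)\lesssim H\big(V_i^n\,\big|\,A_1,Z_1^n,(Y_j^n)_{j\in\cH,\,j<i},O^n\big)\le\sum_{t=1}^nH(V_{i,t}|U_{1,t}),
\]
where the chain rule is applied backward in time.

For \eqref{s4}, the forward chain rule gives
\[
H(S^n|A_i,V_i^n)\le n\beta+\sum_{t=1}^nH(S_t|A_i,V_i^n,O^n,S^{t-1})\le n\beta+\sum_{t=1}^nH(S_t|U_{i,t},V_{i,t}).
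\]

Now write
\begin{align*}
\Gamma_i+\Lambda_i&=H(X^n)+\sum_{j\in\cP,\,j\ge i}H(Y_j^n|A_j)+\big(H(V_i^n|A_i)-H(Z_i^n|A_i)\big)-H(V_i^n|A_1),\\
I(S^n;A_i)+\Lambda_i&=H(S^n)-H(S^n|A_i,V_i^n)-H(V_i^n|A_1).
\end{align*}
Apply Lemma \ref{com} to $H(X^n)$ and $H(S^n)$, and apply \eqref{s1}--\eqref{s4} to the other terms. With \eqref{tele}, this gives \eqref{sl1} and \eqref{sl2}.

To bound $\mu$, fix a group $G$ and put $g=\min G$ and $\Xi=(A_1,S_{-G}^n)$. For a fixed set $\theta\subseteq[n]$, let $\xi_t=Y_{G,t}$ if $t\in\theta$, and let $\xi_t=Y_{G\cap\cH,t}$ otherwise. Define
\[
a_t(\theta)=I(Y_{G,t};\Xi|A_g,\xi_{t+1}^n).
\]
By the chain rule, (P4) and Lemma \ref{com},
\[
\sum_{t\in\theta}a_t(\theta)\le I(\xi^n;\Xi|A_g)\le I(Y_G^n;\Xi|A_g)\le\Delta.
\]
The number $a_t(\Theta)$ depends only on $\Theta\cap(t,n]$, which is independent of the event $t\in\Theta$. Averaging over $\Theta$ therefore gives $\eta\sum_t\E\,a_t(\Theta)\le\Delta$.

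The variable $U_{g,t}$ determines $\Theta\cap(t,n]$. Once this set is fixed, $U_{g,t}$ determines $(A_g,\xi_{t+1}^n)$, and $(A_g,\xi_{t+1}^n,\Xi)$ determines $(U_{1,t},S_{-G,t})$. Hence
\[
H(Y_{G,t}|U_{g,t})-H(Y_{G,t}|U_{1,t},S_{-G,t})\le\E\,a_t(\Theta).
\]
Averaging over $t$ shows that $G$ contributes at most $\Delta/(\eta n)\le\eta$ to $\mu$.
\end{proof}

We now combine Lemmas \ref{block} and \ref{single}. For $i\notin\cH$ we have $\Lambda_i\lesssim0$ and $\lambda_i\ge0$, so
\begin{equation}
nR_i\gtrsim\Psi_i\gtrsim\Gamma_i\gtrsim nc_i,\qquad n\kappa_i\gtrsim I(S^n;A_i)\gtrsim nI(S;U_i).\label{f1}
\end{equation}
For $i\in\cH$ we have $\lambda_i\ge d_i$, and $\Gamma_i\ge\Gamma_{i+1}\gtrsim nc_{i+1}$ because $i\notin\cP$ and $i+1\notin\cH$. Therefore
\begin{equation}
\begin{aligned}
nR_i&\gtrsim\Gamma_i+\Lambda_i\gtrsim n(c_i+d_i),\\
n(R_i+\kappa_i)&\gtrsim\Gamma_{i+1}+\Lambda_i+I(S^n;A_i)\gtrsim n\big(c_{i+1}+d_i+I(S;U_i)\big).
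\end{aligned}\label{f2}
\end{equation}
So \eqref{reg1}--\eqref{reg2} hold up to $\nu(\eta^2+\beta)$ for a distribution with $\mu\le m\eta$ and $D(\tilde P_S\|Q)\le\eta^2$.

\subsection{Passing to the Limit}

\begin{lemma}\label{card}
Let $U_1,\dots,U_m$ be finite, with each $U_{i+1}$ a function of $U_i$. They can be replaced by nested variables in which each value of $U_{i+1}$ arises from at most $q+2m+1$ values of $U_i$. The replacement preserves the law of $S$, the number $\mu$, and the $2m$ right sides of \eqref{reg1}--\eqref{reg2}.
\end{lemma}

\begin{proof}
Each of these $2m+1$ numbers is a linear combination of entropies $H(S'|U_j)$, where $S'$ is a subtuple of $S$ and $j\le m+1$. Take $i=m,\dots,1$ in turn. For each value $u$ of $U_{i+1}$, vary the weights $P_{U_i|U_{i+1}=u}$ while keeping $P_{SU_1|U_i}$ fixed. If $P_{S|U_{i+1}=u}$ is preserved, the entropies with $j>i$ do not change. The entropies with $j\le i$ are affine in the weights. Thus $(q-1)+(2m+1)$ affine functions must be preserved, and Carath\'eodory's theorem does so with at most $q+2m+1$ nonzero weights.
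\end{proof}

After this reduction, regard $U_1$ as a string in $[q+2m+1]^m$ and $U_i$ as its last $m-i+1$ symbols. The distributions obtained for different $\eta$ then lie in one compact simplex. Take a limit point as $\eta\downarrow0$. By continuity, it has $S\sim Q$ and $\mu=0$, so it belongs to $\cD$. By \eqref{f1} and \eqref{f2}, it satisfies \eqref{reg1}--\eqref{reg2}. The tuple therefore lies in $\cR$, which proves part (b).

\section{Summary}

Secure synthesis over a cascade keeps a single-letter solution when the common key is replaced by nested keys, together with at most one unlimited pairwise key per receiver, shared with the source or a neighbor. The region is the same whether one demands perfect secrecy with vanishing error, or tolerates any fixed error below one. The same method settles the cascade with a hidden first link. We have not characterized the region when a receiver holds two unlimited pairwise keys, or when those keys have limited rates. The case in which only the first link is tapped \cite[Theorem 3]{SC} is also not resolved here.

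\section*{Appendix}

\emph{1) Proof of Theorem \ref{hidden}.} By assumption, $1\notin\cP$ and $2\notin\cH$.

\emph{Achievability:} Use the code of section IV, but omit $\Pi_1$ and send $C_1$ unmasked. The main key still contains all pieces of index $j\ge2$, by the constraint on $\kappa_2$. It may end before $J_1$ does, by at most $n[I(S;U_1)-b_1-\kappa_1]^+$ bits. The source draws these bits privately and appends them to $M_1$. Up to the slack $\gamma$, the rate of $M_1$ is at most
\[
c_1+[I(S;U_1)-b_1-\kappa_1]^+=\max\{c_1,\ c_2+I(S;U_1)-\kappa_1\}\le R_1 .
\]
The law of $S^n$ is analyzed as before. The messages in $M'$ still consist of masked strings only, so they are independent of $S^n$.

\emph{Converse:} Put $M'$ in place of $M$ in \eqref{tilt} and in Lemma \ref{com}. Section V used the secrecy of $M_1$ only to prove \eqref{bk} for $i=1$, so all its other estimates remain valid. In place of that bound, start from
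\[
n(R_1+\kappa_1)\ge H(B_1)=I(B_1;M_2)+H(B_1|M_2).
\]
By (P2), (P1) and \eqref{f1},
\[
I(B_1;M_2)\gtrsim I(B_1,\Omega_2;M_2)\ge I(\Omega_2;M_2|K_2)\gtrsim\Psi_2\gtrsim nc_2 .
\]
This is the term that is absent from the outer bound of \cite{SC}. Since $I(S^n;M')\le\Delta$, we also have
\[
H(B_1|M_2)\ge I(S^n;B_1|M')\gtrsim I(S^n;B_1,M')\ge I(S^n;A_1)\gtrsim nI(S;U_1).
\]
Add the two bounds. The new right side is again a linear combination of entropies $H(S'|U_j)$, so section V-D applies unchanged.

\medskip
\emph{2) Proof of Proposition \ref{red}.} Given a code with no secrecy and no shared randomness, mask its two messages with $K_1$ and $L_2$. This gives a perfectly secret code whose key rates equal the original link rates.

Conversely, take a secure code with error $\epsilon$. There is a value of $M$ given which the law of $S^n$ is within $\epsilon$ of $Q^n$. Given this value, the joint law is a product of a function of $(x^n,k_1)$, a function of $(k_1,l_2,y_1^n)$ and a function of $(l_2,y_2^n)$. Hence $X^n-K_1-(Y_1^n,L_2)$ and $(X^n,K_1,Y_1^n)-L_2-Y_2^n$. The corresponding conditional distributions form a cascade code without shared randomness, whose messages are $K_1$ and $L_2$. Its input law is within $\epsilon$ of $Q_X^n$. When it is run on $Q_X^n$, the law of $S^n$ is therefore within $2\epsilon$ of $Q^n$.

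\end{document}
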